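\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Or}{\mathcal{R}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}{\par\noindent\textbf{Proof.}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Sharp and adaptive kernel density estimates\\ in the particle filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a filtering density from $n$ particles. For a
$\beta$-Sobolev density in dimension $d$, Coufal bounded the mean integrated
squared error of the kernel estimate by $C_t^2n^{-2\beta/(2\beta+d)}$, where
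$C_t$ contains the Monte Carlo constant $c_t$ accumulated over all time steps.
We prove an oracle inequality for an estimate that selects its kernel from the
particles. It yields the exact minimax constant, simultaneously for all
$\beta>0$. The filter enters this constant only through the weights of its last
step, and the earlier steps contribute an additive term of order $c_{t-1}^2/n$.
Lower bounds match both terms. The same estimate adapts to the smoothness of the
prediction density. In an example its error is $O(n^{-1}\log n)$, while every
standard kernel estimate has an error of order at least $n^{-3/4}$.
\end{abstract}

\section{Introduction}
A particle filter represents the conditional law of a hidden state by a finite
set of random points. This is enough for computing expectations. To obtain the
\textit{filtering density} $p_t$, the points have to be smoothed. Kernel methods
are a natural tool, especially when the state transitions can be simulated but
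their density cannot be evaluated.

Kernel estimates built from particles were studied in \cite{Musso} and
\cite{CM}. Our starting point is Theorem~6 of Coufal \cite{C14}; see also
\cite{C16}. If $p_t$ lies in the Sobolev ball of integer order $\beta$ and
radius $L$, the kernel $K$ has order $\beta$, and the bandwidth is
$\alpha n^{-1/(2\beta+d)}$, then the mean integrated squared error (MISE)
satisfies
\begin{equation}\label{old}
\MISE\le\big(AL\alpha^{\beta}+c_t\alpha^{-d/2}\|K\|\big)^2\,n^{-\frac{2\beta}{2\beta+d}}.
\end{equation}
Here $A$ depends on $K$, and $c_t$ is the constant in the mean square error
bound for the filter. The general bound on $c_t$ is exponential in $t$. The
exponent of $n$ was later shown to be optimal \cite{C19}. Much is known about
errors for test functions over long horizons under stability conditions, from
\cite{DG} to the recent papers \cite{DMG,DMGJ}. Such results can reduce $c_t$,
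but they leave the form of (\ref{old}) unchanged: the whole past multiplies the
nonparametric rate, and $\beta$ has to be known.

The paper has three main results. The first is an oracle inequality
(Theorem~\ref{main}). For an estimate that uses neither $\beta$ nor $L$, it
replaces (\ref{old}) by
\begin{equation}\label{new}
\MISE^{1/2}\le(1+o(1))\,r_\beta(L,\rho_t/n)^{1/2}+C\,c_{t-1}n^{-1/2}
\end{equation}
for every real $\beta>0$. Here
\begin{equation}\label{pinsker}
r_\beta(L,v)=\Big(\frac{(2\beta+d)L^2}{d}\Big)^{\frac{d}{2\beta+d}}
\Big(\frac{\beta a_d\,v}{\beta+d}\Big)^{\frac{2\beta}{2\beta+d}},
\end{equation}
$a_d$ is the volume of the unit ball divided by $(2\pi)^d$, and $\rho_t$ is the
second moment of the normalized likelihood at time $t$. The constant $C$ depends
on the last step and on an upper bound for $\|p_t\|$. Without such a bound, the
last term gains a factor $\log n$.

The second result is that (\ref{new}) is optimal. The leading constant cannot be
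lowered for any likelihood (Theorem~\ref{low1}), and the order of the last term
cannot be lowered either (Theorem~\ref{low2}). The third result is a faster
rate when the prediction density is smoother than $p_t$
(Corollary~\ref{pred}). It also repairs a consequence of Theorem~8 of
\cite{C14}, which is false as stated.

Several tools are borrowed. Formula (\ref{pinsker}) is Pinsker's bound
\cite{Pinsker}; for densities and i.i.d.\ data see \cite{Golubev}. For
univariate i.i.d.\ biased samples, Efromovich \cite{Efr} obtained sharp adaptive
estimates, with a coefficient that corresponds to $\rho_t$. We select the kernel
by the blockwise Stein method \cite{CT}, which Rigollet \cite{Rig} applied to
empirical characteristic functions. Smoothing before weighting is the idea of
the pre-regularized filter \cite{Musso}, and combining estimates on held-out
data is standard \cite{RT}. To our knowledge, the oracle inequality for particle
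output, the additive separation of the past and the matching lower bounds are
new.

Section~\ref{S2} describes the filter, and Section~\ref{S3} develops the kernel
methods for weighted samples. Upper bounds are proved in Section~\ref{S4} and
lower bounds in Section~\ref{S5}. Section~\ref{S6} concerns the Sobolev
assumption. An example and concluding remarks follow in Sections~\ref{S7}
and~\ref{S8}.

\section{Particle filter}\label{S2}
We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of
$L_2(\R^d)$, and $\mu\varphi$ for the integral of $\varphi$ with respect to a
measure or density $\mu$.

\subsection{Filtering problem}
The signal is a Markov chain on $\R^d$ with initial density $p_0$. The density
of $X_t$ given $X_{t-1}=x'$ is $k_t(\cdot|x')$. The observations
$Y_t=h_t(X_t)+V_t$ are fixed throughout, and $g_t(x)$ is the likelihood of the
state $x$ at time $t$. As in \cite{C14}, the transitions are Feller and each
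$g_t$ is bounded, continuous and strictly positive. The densities of the model
are assumed bounded in \cite{C14}. We use this assumption in the form
\[
b_t=\sup_{x,x'}k_t(x|x')<\infty .
\]
The prediction law $\ov\pi_t$ and the filtering law $\pi_t$ have the densities
\[
\ov p_t=\int k_t(\cdot|x')\,\pi_{t-1}(dx'),\qquad
p_t=G_t\,\ov p_t,\qquad G_t=g_t/\ov\pi_tg_t .
\]
We put
\[
\Gamma_t=\|G_t\|_\infty,\qquad \rho_t=\ov\pi_t(G_t^2).
\]
Then $1\le\rho_t\le\Gamma_t$, $\|\ov p_t\|^2\le b_t$ and
$\|p_t\|^2\le\Gamma_tb_t$.

\subsection{Particle filter}
The filter starts from $n$ independent draws from $p_0$. At time $t$ it moves
each particle independently according to $k_t$, which gives points
$\xi_1,\dots,\xi_n$. It forms the measure
$\hat\pi^n_t=\sum_iw_i\delta_{\xi_i}$ with $w_i=g_t(\xi_i)/\sum_lg_t(\xi_l)$.
It then resamples, that is, it draws $n$ independent points from
$\hat\pi^n_t$. Their empirical measure is $\pi^n_t$.

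Let $\nu=\hat\pi^n_{t-1}$, with $\nu=\pi_0$ if $t=1$. Conditionally on $\nu$,
the points $\xi_1,\dots,\xi_n$ are i.i.d.\ with the random density
\begin{equation}\label{mu}
\mu=\int k_t(\cdot|x')\,\nu(dx')\le b_t .
\end{equation}

\subsection{Convergence results}
We use the following known bound; see \cite[Proposition~1]{CM}, and
\cite[Theorem~2]{C14} for $r=2$.

\begin{theorem}\label{known}
For every $t$ and $r\ge1$ there is $c_{t,r}<\infty$ such that, for all $n$ and
all bounded continuous $\varphi$,
\[
(\E|\pi^n_t\varphi-\pi_t\varphi|^r)^{1/r}\le c_{t,r}\|\varphi\|_\infty\,n^{-1/2}.
\]
\end{theorem}

Write $c_t=c_{t,2}$. By Jensen's inequality, the same bounds hold for
$\hat\pi^n_t$. Hence, with $\Delta=c_{t-1}n^{-1/2}$,
\begin{equation}\label{H}
\E|\nu\varphi-\pi_{t-1}\varphi|^2\le\Delta^2\|\varphi\|_\infty^2 .
\end{equation}
This extends to bounded Borel $\varphi$, by approximation in
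$L_2(\E\nu+\pi_{t-1})$ without increasing the supremum norm. Our main theorem
uses only (\ref{mu}) and (\ref{H}), so $\nu$ may be any random probability
measure satisfying (\ref{H}).

One transition turns the weak bound (\ref{H}) into a bound in $L_2$, with no
smoothness assumption. This is an instance of the little Grothendieck inequality
\cite{Pisier}, and we include the classical argument.

\begin{lemma}\label{Gro}
Under \textnormal{(\ref{H})}, we have
$\E|\mu\varphi-\ov\pi_t\varphi|^2\le\Delta^2\|\varphi\|_\infty^2$ for bounded
Borel $\varphi$, and
\[
\E\|\mu-\ov p_t\|^2\le\tfrac{\pi}{2}\,b_t\Delta^2 .
\]
\end{lemma}

\begin{pf}
The first claim is (\ref{H}) for the function
$x'\mapsto\int\varphi(x)k_t(x|x')\,dx$.

For the second, take an orthonormal basis $(e_i)$ of $L_2(\R^d)$ and fix $N$.
Let $u_i(x')=b_t^{-1/2}\ip{k_t(\cdot|x')}{e_i}$ for $1\le i\le N$. Since
$\|k_t(\cdot|x')\|^2\le b_t$, we can add a coordinate $u_0(x')\ge0$ so that
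$u(x')$ is a unit vector in $\R^{N+1}$. Let $\gamma$ be an independent standard
normal vector and $s_\gamma(x')=\mathrm{sign}(\gamma\cdot u(x'))$. Then
\[
\E_\gamma[s_\gamma(x')s_\gamma(x'')]=\tfrac2\pi\arcsin(u(x')\cdot u(x'')).
\]
The power series of $\arcsin z-z$ has nonnegative coefficients and converges
uniformly on $[-1,1]$. Every power of $u(x')\cdot u(x'')$ is a positive
semidefinite kernel. Integrating twice with respect to $\sigma=\nu-\pi_{t-1}$
therefore gives
\[
b_t^{-1}\sum_{i=1}^N\ip{\mu-\ov p_t}{e_i}^2=\sum_{i=1}^N(\sigma u_i)^2
\le\tfrac\pi2\,\E_\gamma(\sigma s_\gamma)^2 .
\]
Take expectations, apply (\ref{H}) to $s_\gamma$, and let $N\to\infty$.
\end{pf}

\section{Kernel methods}\label{S3}

\subsection{Fourier analysis}
Let $\F f(\omega)=\int e^{\mathrm i\omega\cdot x}f(x)\,dx$. For real $\beta>0$
put
\[
[f]_\beta^2=(2\pi)^{-d}\int|\omega|^{2\beta}|\F f(\omega)|^2d\omega .
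\]
The Sobolev class of \cite{C14} consists of the densities with
$[f]_\beta\le L$. For $v>0$ we define the \textit{oracle risk}
\begin{equation}\label{oracle}
\Or(f,v)=\inf_\lambda\,(2\pi)^{-d}\int\big\{(1-\lambda)^2|\F f|^2+v\lambda^2\big\}\,d\omega ,
\end{equation}
where $\lambda$ ranges over the nonincreasing functions of $|\omega|$ with
values in $[0,1]$. For $v=1/n$ and $\lambda=\F K(h\,\cdot)$, the expression
under the infimum is the usual bound on the MISE of a kernel estimate from an
i.i.d.\ sample \cite[Section~1.3]{Tsy}. So (\ref{oracle}) optimizes both the
bandwidth and the kernel, over a family that contains the Gaussian and sinc
kernels.

Define $W=W(L,v)$ by
\begin{equation}\label{W}
L^2=\frac{v}{(2\pi)^d}\int_{|\omega|<W}\!\big(W^\beta|\omega|^\beta-|\omega|^{2\beta}\big)\,d\omega
=\frac{d\beta\,a_d\,v\,W^{2\beta+d}}{(\beta+d)(2\beta+d)} .
\end{equation}
Substitution into (\ref{pinsker}) shows that
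\begin{equation}\label{rW}
r_\beta(L,v)=\frac{\beta}{\beta+d}\,a_d\,v\,W^d .
\end{equation}

\begin{lemma}\label{Pin}
If $[f]_\beta\le L$, then $\Or(f,v)\le r_\beta(L,v)$. If $f^\circ$ is fixed and
$[f^\circ]_\beta<\infty$, then $\Or(f,v)\le(1+o(1))\,r_\beta(L,v)$ as $v\to0$,
uniformly over $[f-f^\circ]_\beta\le L$.
\end{lemma}

\begin{pf}
Take Pinsker's function $\lambda=(1-(|\omega|/W)^\beta)_+$. The first term in
(\ref{oracle}) is at most $L^2W^{-2\beta}$. The second is
$2\beta^2a_dvW^d/((\beta+d)(2\beta+d))$. By (\ref{W}), their sum is at most
(\ref{rW}).

For the second claim, raise $\lambda$ to $1$ on $|\omega|\le\sqrt W$. This adds
$O(vW^{d/2})$ to the second term. The first term is at most
$(L+o(1))^2W^{-2\beta}$, because the part of $[f^\circ]_\beta$ that comes from
$|\omega|>\sqrt W$ tends to zero.
\end{pf}

\subsection{Frequency blocks}
Fix $0<\eps\le1/4$ and $n\ge1/\eps$. Let $B_0=\emptyset$, and for $j\ge1$ let
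$B_j$ be the closed ball centred at the origin with volume
$(2\pi)^d(1+\eps)^{j-1}$. Let $J$ be the least index with
$(1+\eps)^{J-1}\ge n^2$, so that $J=O(\eps^{-1}\log n)$.

Let $A_j=B_j\setminus B_{j-1}$, and let $K_j$ be the real function whose Fourier
transform is the indicator of $A_j$. Put $T_j=\|K_j\|^2$. Then $T_1=1$ and
$T_j=\eps(1+\eps)^{j-2}$ for $j\ge2$. For $\lambda\in[0,1]^J$ we write
$K_\lambda=\sum_j\lambda_jK_j$.

\begin{lemma}\label{blocks}
For $f\in L_2(\R^d)$ and $v\ge1/n$,
\[
\min_{\lambda\in[0,1]^J}\big(\|f-K_\lambda*f\|^2+v\|K_\lambda\|^2\big)^{1/2}
\le\sqrt{(1+\eps)\Or(f,v)}+\sqrt v+\frac{\|f\|^2}{\sqrt n}.
\]
\end{lemma}

\begin{pf}
The zero function gives the value $\|f\|^2$ in (\ref{oracle}). So we need only
consider functions $\lambda$ with
$\ell^2:=(2\pi)^{-d}\int\lambda^2\le n\|f\|^2$. By monotonicity,
$\lambda\le\ell/n\le\|f\|n^{-1/2}$ outside $B_J$. Put
$\lambda_j=\sup_{A_j}\lambda$. Then
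\[
0\le1-\F K_\lambda\le1-\lambda+\|f\|n^{-1/2}
\]
everywhere. For $j\ge2$ we have $\lambda_j\le\inf_{A_{j-1}}\lambda$ and
$T_j\le(1+\eps)T_{j-1}$. Hence $\|K_\lambda\|^2\le1+(1+\eps)\ell^2$. The claim
follows from Plancherel's formula and the triangle inequality.
\end{pf}

\subsection{Selection of the kernel from a weighted sample}
For points $\xi_1,\dots,\xi_m$ and a positive weight function $H$, define
\[
u_j=\frac1m\sum_{i=1}^mH(\xi_i)K_j(\cdot-\xi_i),\qquad
v_j=\frac{T_j}{m^2}\sum_{i=1}^mH(\xi_i)^2,\qquad
Z_H=\frac1m\sum_{i=1}^mH(\xi_i),
\]
and
\begin{equation}\label{stein}
\hat\lambda_j=\Big(1-\frac{v_j}{\|u_j\|^2}\Big)_+,\qquad
S_H=\sum_{j=1}^J\hat\lambda_ju_j ,
\end{equation}
with $\hat\lambda_j=0$ if $u_j=0$. Thus $S_H/Z_H$ is a weighted kernel estimate
with the kernel $K_{\hat\lambda}$. It does not change when $H$ is multiplied by
a constant.

\begin{lemma}\label{Stein}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ with a density $\mu\le b$. Let
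$0<H\le\Gamma$ with $\Gamma\ge1$, and put $f=H\mu$. For every
$\lambda\in[0,1]^J$,
\[
\E\big[\|S_H-f\|^2;\,Z_H\ge\tfrac12\big]\le
\|f-K_\lambda*f\|^2+\frac{\mu(H^2)}{m}\|K_\lambda\|^2+\frac{300\,\Gamma^4bJ}{m}.
\]
\end{lemma}

\begin{pf}
The first two terms on the right bound $\E\|\sum_j\lambda_ju_j-f\|^2$. The
blocks are orthogonal, so it suffices to compare the losses in each block.

Fix $j$ and write $u=u_j$, $v=v_j$, $f_j=K_j*f$, $a=\|f_j\|^2$ and $z=u-f_j$.
Put
\[
D_1=\ip{f_j}{z},\qquad D_2=\|z\|^2-v,\qquad D=2|D_1|+|D_2| .
\]
The number $\hat\lambda_j$ minimizes the quadratic
$Q(s)=(1-s)^2\|u\|^2+2sv$ on $[0,1]$. Therefore
$Q(\lambda_j)\ge Q(\hat\lambda_j)+\|u\|^2(\lambda_j-\hat\lambda_j)^2$. Expanding
$su-f_j=z-(1-s)u$ shows that
\[
\|su-f_j\|^2=Q(s)+2s(D_1+D_2)+\text{a term free of }s .
\]
It follows that the excess loss
$\mathcal L=\|\hat\lambda_ju-f_j\|^2-\|\lambda_ju-f_j\|^2$ satisfies
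\[
\mathcal L\le2D|\hat\lambda_j-\lambda_j|-\|u\|^2(\hat\lambda_j-\lambda_j)^2
\le\min\{2D,\,D^2/\|u\|^2\}.
\]
Now $\|u\|^2=a+v+2D_1+D_2\ge a+v-D$. We use the second entry of the minimum if
$D\le(a+v)/2$, and the first otherwise. In both cases
\begin{equation}\label{excess}
\mathcal L\le4D^2/(a+v).
\end{equation}

Since $\ip{f_j}{K_j(\cdot-x)}=f_j(x)$, the variable $D_1$ is the centred average
of the $H(\xi_i)f_j(\xi_i)$. Thus $\E D_1^2\le\Gamma^2ba/m$. Next let
$\zeta_i=H(\xi_i)K_j(\cdot-\xi_i)-f_j$. Separating the diagonal terms of
$\|z\|^2$ gives
\[
D_2=U-\frac{a+2D_1}{m},\qquad U=\frac1{m^2}\sum_{i\ne l}\ip{\zeta_i}{\zeta_l}.
\]
The variable $\ip{\zeta_1}{\zeta_2}$ is obtained from
$H(\xi_1)H(\xi_2)K_j(\xi_1-\xi_2)$ by centring in each argument. This does not
increase the second moment, and distinct unordered pairs are uncorrelated. Hence
$\E U^2\le2\Gamma^4bT_j/m^2$.

On $\{Z_H\ge1/2\}$, the Cauchy--Schwarz inequality gives $v\ge T_j/(4m)$. Also
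$D\le4|D_1|+|U|+a/m$ and $a\le\Gamma^2b$. On this event (\ref{excess}) therefore
implies
\[
\mathcal L\le12\Big(\frac{16D_1^2}{a}+\frac{4mU^2}{T_j}+\frac a{m^2}\Big),
\]
where the first term is omitted if $a=0$. The right-hand side has expectation at
most $12(16+8+1)\Gamma^4b/m$. Summing over $j$ completes the proof.
\end{pf}

\section{Particle filter and kernel methods}\label{S4}

\subsection{The standard estimate}
We first determine the error of the estimate considered in \cite{C14}. It is
$\hat p^n_t=K_{(h)}*\pi^n_t$, where $K_{(h)}=h^{-d}K(\cdot/h)$.

\begin{proposition}\label{std}
Fix $t$ and $K\in L_1(\R^d)\cap L_2(\R^d)$. Uniformly in $h\ge n^{-1/d}$,
\[
\MISE(\hat p^n_t)^{1/2}=\Big(\|K_{(h)}*p_t-p_t\|^2
+(1+\rho_t)\frac{\|K\|^2}{nh^d}\Big)^{1/2}+O(n^{-1/2}).
\]
\end{proposition}

\begin{pf}
Let $Z=n^{-1}\sum_iG_t(\xi_i)$ and
$u=n^{-1}\sum_iG_t(\xi_i)K_{(h)}(\cdot-\xi_i)$. Put
$\tilde p=u/Z=K_{(h)}*\hat\pi^n_t$.

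By Theorem~\ref{known} with $r=4$ and conditional independence,
$\E(Z-1)^4=O(n^{-2})$. Given $\nu$, the mean of $u$ is $K_{(h)}*(G_t\mu)$, whose
norm is bounded. The remainder is an average of $n$ independent centred vectors
of norm $O(h^{-d/2})=O(\sqrt n)$. Hence $\E\|u\|^4=O(1)$.

Now $\tilde p-u=(1-Z)\tilde p$. Its norm is at most $2|1-Z|\,\|u\|$ if
$Z\ge1/2$. It is at most $\sqrt n\,\|K\|$ on the event $Z<1/2$, which has
probability $O(n^{-2})$. So $\E\|\tilde p-u\|^2=O(1/n)$, and in particular
$\E\|\tilde p\|^2=O(1)$. Conditioning on $\hat\pi^n_t$ and on $\nu$,
respectively, gives
\begin{align*}
\E\|\hat p^n_t-p_t\|^2&=\E\|\tilde p-p_t\|^2+\frac{\|K\|^2}{nh^d}+O(1/n),\\
\E\|u-p_t\|^2&=\E\|K_{(h)}*(G_t\mu)-p_t\|^2+\E[\mu(G_t^2)]\frac{\|K\|^2}{nh^d}+O(1/n).
\end{align*}
By Lemma~\ref{Gro}, $\E\|G_t\mu-p_t\|^2=O(1/n)$ and
$\E[\mu(G_t^2)]=\rho_t+O(n^{-1/2})$. The triangle inequality gives the result.
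\end{pf}

So for the same estimate, $c_t^2$ in (\ref{old}) can asymptotically be replaced
by $1+\rho_t$. The summand $1$ is the cost of the final resampling. We avoid it
by using the particles before they are resampled.

\subsection{The adaptive estimate}
The estimate has two parameters, the number $\eps$ of Section~\ref{S3} and a
radius $R>0$. Let $\Pi f=f\min\{1,R/\|f\|\}$ be the projection onto the $L_2$
ball of radius $R$, and let $m=n-\lceil\eps n\rceil$.

\begin{enumerate}
\item From $\xi_1,\dots,\xi_m$, compute (\ref{stein}) with $H=g_t$ and with
$H=1$. Put
\[
q_1=\Pi\big(S_{g_t}/Z_{g_t}\big),\qquad q_0=\Pi\big(g_tS_1/Z_{g_t}\big).
\]
\item Give the remaining particles the weights
$w_i'=g_t(\xi_i)/\sum_{l>m}g_t(\xi_l)$. Let $\check p_t$ minimize
\[
\|q\|^2-2\sum_{i>m}w_i'\,q(\xi_i)
\]
over the functions $q$ on the segment from $q_0$ to $q_1$.
\end{enumerate}
Thus $q_1$ smooths after weighting and $q_0$ smooths before weighting. Only the
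current particles and the function $g_t$ are used.

\subsection{Convergence of the estimate}

\begin{theorem}\label{main}
Assume \textnormal{(\ref{H})}. Let $0<\eps\le1/4$, $n\ge1/\eps$ and
$R\ge\|p_t\|$. Then
\begin{align}
\MISE(\check p_t)^{1/2}\le{}&(1+3\eps)\min\Big\{\Or(p_t,\rho_t/n)^{1/2},\;
\Gamma_t\,\Or(\ov p_t,1/n)^{1/2}\Big\}\nonumber\\
&+C(1+R)\Big(\Delta+\sqrt{\frac{\log n}{\eps n}}\,\Big),\label{maineq}
\end{align}
where $C$ depends only on upper bounds for $\Gamma_t$ and $b_t$.
\end{theorem}

\begin{pf}
We drop the index $t$. Let $\eta=\Delta+(\log n/(\eps n))^{1/2}$, and let $C$
denote constants of the stated kind. Note that $m\ge(1-2\eps)n\ge n/2$ and
$n-m\ge\eps n$.

Put $Z=Z_G$ and $Z'=(n-m)^{-1}\sum_{i>m}G(\xi_i)$. Conditional independence and
Lemma~\ref{Gro} give
\begin{equation}\label{Z}
\E(Z-1)^2+\E(Z'-1)^2\le C\eta^2 .
\end{equation}
So the event $\mathcal E=\{Z\ge1/2,\,Z'\ge1/2\}$ fails with probability at most
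$C\eta^2$. Since $\|\check p-p\|\le2R$, its complement contributes at most
$CR^2\eta^2$ to the MISE. For a random function or number $X$, write
$N(X)=\E[\|X\|^2;\mathcal E]^{1/2}$.

\textit{Step 1: the two smoothers.} Let $(H,f,s)$ be either $(G,p,\rho)$ or
$(1,\ov p,1)$. In both cases $f=H\ov p$, $s=\ov\pi(H^2)\ge1$ and
$\mathcal E\subset\{Z_H\ge1/2\}$. Let $\lambda$ attain the minimum in
Lemma~\ref{blocks} for $f$ and $v=s/n$, and call this minimum $M$. Then
$M\le\|f\|\le C$, so $\tau:=\|K_\lambda\|/\sqrt m\le C$.

Apply Lemma~\ref{Stein} conditionally on $\nu$. Its first two terms form the
squared length of the plane vector
\[
\big(\|H\mu-K_\lambda*(H\mu)\|,\ \tau\sqrt{\mu(H^2)}\,\big).
\]
Because $0\le\F K_\lambda\le1$ and $s\ge1$, this vector differs from
$(\|f-K_\lambda*f\|,\tau\sqrt s)$ by at most
$\Gamma\|\mu-\ov p\|+\tau|\mu(H^2)-s|$. By Lemma~\ref{Gro}, this difference has
root mean square at most $C\Delta$, and so has $\|H\mu-f\|$. The second vector
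has length at most $M\sqrt{n/m}$. Since $J/m\le C\eta^2$, we obtain
\[
N(S_H-f)\le M\sqrt{n/m}+C\eta .
\]
We have $(1+\eps)/(1-2\eps)\le1+6\eps\le(1+3\eps)^2$. Lemma~\ref{blocks} now
gives
\begin{equation}\label{step1}
N(S_H-f)\le(1+3\eps)\,\Or(f,s/n)^{1/2}+C\eta .
\end{equation}

\textit{Step 2: normalization.} By scale invariance, $q_1=\Pi(S_G/Z)$ and
$q_0=\Pi(GS_1/Z)$. For $a>0$ and any $u$ we have
$\|\Pi(au)-\Pi u\|\le R|a-1|$. Moreover, $\Pi$ is a contraction that fixes $p$.
Therefore, on $\mathcal E$,
\[
\|q_1-p\|\le\|S_G-p\|+2R|Z-1|,\qquad
\|q_0-p\|\le\Gamma\|S_1-\ov p\|+2R|Z-1| .
\]
By (\ref{Z}) and (\ref{step1}), $\min\{N(q_0-p),N(q_1-p)\}$ is bounded by the
right-hand side of (\ref{maineq}).

\textit{Step 3: the held-out particles.} Let $e=(q_1-q_0)/\|q_1-q_0\|$, with
$e=0$ if $q_1=q_0$. Put $I=(n-m)^{-1}\sum_{i>m}G(\xi_i)e(\xi_i)$. Parametrize
the segment as $q_0+se$ with $0\le s\le\|q_1-q_0\|$. The parameter of
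$\check p$ is the point of this interval nearest to $I/Z'-\ip{q_0}{e}$. The
parameter of the point $q^*$ of the segment closest to $p$ is the one nearest to
$\ip pe-\ip{q_0}e$. Hence, on $\mathcal E$,
\begin{align*}
\|\check p-q^*\|&\le|I/Z'-\ip pe|\\
&\le2\big(|I-\ip{G\mu}e|+\Gamma\|\mu-\ov p\|+\|p\|\,|Z'-1|\big).
\end{align*}
Given $\nu$ and $\xi_1,\dots,\xi_m$, the variable $I$ has mean $\ip{G\mu}e$ and
variance at most $\Gamma^2b/(n-m)$. With Lemma~\ref{Gro} and (\ref{Z}), this
gives $N(\check p-q^*)\le C\eta$. Finally,
$\|q^*-p\|\le\min\{\|q_0-p\|,\|q_1-p\|\}$, and (\ref{maineq}) follows.
\end{pf}

\begin{corollary}\label{sharp}
Let $\beta>0$ and $L>0$. Consider filtering problems and times $t$, possibly
varying with $n$, for which $\Gamma_t$ and $b_t$ stay bounded and
$[p_t]_\beta\le L$.
\begin{enumerate}
\item[\textnormal{(i)}] With $\eps=1/4$ and a fixed $R\ge\|p_t\|$,
\[
\MISE(\check p_t)=O\big(n^{-\frac{2\beta}{2\beta+d}}+\Delta^2\big).
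\]
\item[\textnormal{(ii)}] With $\eps=1/\log n$ and $R=\log n$,
\[
\MISE(\check p_t)\le(1+o(1))\,r_\beta(L,\rho_t/n),
\]
provided that $\Delta\log n=o(n^{-\beta/(2\beta+d)})$. The same holds if
$[p_t]_\beta\le L$ is replaced by $[p_t-p^\circ]_\beta\le L$, for a fixed
$p^\circ$ with $[p^\circ]_\beta<\infty$.
\end{enumerate}
\end{corollary}

\begin{pf}
Insert Lemma~\ref{Pin} into (\ref{maineq}). Since $1\le\rho_t\le\Gamma_t$, the
number $r_\beta(L,\rho_t/n)$ is of exact order $n^{-2\beta/(2\beta+d)}$, which
dominates $n^{-1}\log^4n$. In (ii), $R\ge\|p_t\|$ for large $n$, because
$\|p_t\|^2\le\Gamma_tb_t$.
\end{pf}

With $\eps=1/\log n$ and a fixed $R$, the same substitution gives (\ref{new}).
We add some comments.

\medskip
1) Dependence on time. Even with the best $\alpha$, the bound (\ref{old}) is
proportional to $(c_t^2/n)^{2\beta/(2\beta+d)}$. In (\ref{new}), $\rho_t$ takes
the place of $c_t^2$. For comparison, the general bound on $c_t$ quoted in
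\cite{C14} is $\prod_{s\le t}(1+4\Gamma_s)$, whereas $\rho_t\le\Gamma_t$.

2) Adaptation. The estimate in part (ii) has no parameter left to tune. The
condition on $\Delta$ holds at every fixed $t$. It holds uniformly in $t$
whenever $c_t$ is bounded, for instance under the mixing conditions of
\cite{DG}.

3) Number of particles. The earlier steps may be run with $n'$ particles, so
that $\Delta=c_{t-1}/\sqrt{n'}$. A root MISE of $\delta$ then needs $n'$ of
order $c_{t-1}^2\delta^{-2}$, and $n$ of order $\delta^{-2-d/\beta}$ in the last
step only. The bound (\ref{old}) asks for $c_t^2\delta^{-2-d/\beta}$ particles
in every step.

4) Known transitions. If $k_t$ can be evaluated, one can use the mixture
$g_t\mu/\mu g_t$ and avoid smoothing altogether; see \cite{Kunsch}. Our
estimate, like that of \cite{C14}, does not evaluate $k_t$. The lower bounds
below concern this situation.

\subsection{Extension to partial derivatives}
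Let $\partial$ be a partial derivative of order $r$, and suppose that
$[p_t]_{\beta+r}\le L$. Obtain $\check p_{t,W}$ from $\check p_t$ by removing
the frequencies $|\omega|>W$. By Plancherel's formula,
\[
\|\partial\check p_{t,W}-\partial p_t\|\le W^r\|\check p_t-p_t\|+LW^{-\beta}.
\]
For $W=n^{1/(2\beta+2r+d)}$ and $\Delta=c_{t-1}n^{-1/2}$,
Corollary~\ref{sharp}(i) gives
\[
\E\|\partial\check p_{t,W}-\partial p_t\|^2
=O\Big(n^{-\frac{2\beta}{2\beta+2r+d}}+c_{t-1}^2\,n^{-\frac{2\beta+d}{2\beta+2r+d}}\Big).
\]
The first term has the rate of \cite[Theorem~7]{C14}, and $c_{t-1}$ again
appears only at a lower order. We claim neither adaptation nor an exact constant
for derivatives.

\section{Lower bounds}\label{S5}

\subsection{The leading constant}
Fix $t$, the model up to time $t-1$, and a bounded, continuous, positive
likelihood $g_t$. Let $\ov p^\circ$ be any bounded continuous density, and put
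\[
G^\circ=g_t\Big/\!\int g_t\ov p^\circ,\qquad p^\circ=G^\circ\ov p^\circ,\qquad
\rho^\circ=\int G^\circ p^\circ .
\]
Assume that $[p^\circ]_\beta<\infty$. For $0<\delta<1$, let $\mathcal M_\delta$
be the set of problems in which $k_t(\cdot|x')=\ov p$ for all $x'$, where
$\ov p$ is a continuous density such that
\[
|\ov p-\ov p^\circ|\le\delta\,\ov p^\circ,\qquad [p_t-p^\circ]_\beta\le L .
\]

\begin{theorem}\label{low1}
For all $\beta,L>0$ and $0<\delta<1$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde p}\ \sup_{\mathcal M_\delta}\
\frac{\MISE(\tilde p)}{r_\beta(L,\rho^\circ/n)}\ge1 .
\]
The infimum is over all measurable functions of the particles of all generations
up to time $t$. They may depend on everything except $\ov p$.
\end{theorem}

\begin{pf}
The last generation is an i.i.d.\ sample from $\ov p$, and all other particles
amount to extra randomization. We follow the usual Bayesian route to Pinsker's
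bound, localized in space as in \cite{Efr}. Fix a small $\gamma>0$. Constants
may depend on $\gamma$.

\textit{Step 1: the prior.} The function $\sigma^2=G^\circ p^\circ$ is
continuous and has integral $\rho^\circ$. Choose finitely many disjoint closed
cubes $Q_l$ with $\sigma_l^2:=\min_{Q_l}\sigma^2>0$ and
\[
(1-\gamma)\rho^\circ\le\rho':=\sum_l|Q_l|\sigma_l^2\le\rho^\circ .
\]
Choose smooth functions $0\le\chi_l\le1$ supported in $Q_l$ and equal to $1$ on
all but a fraction $\gamma$ of its volume.

The real trigonometric orthonormal basis of $L_2(Q_l)$ has one function for each
point of a frequency lattice of density $|Q_l|/(2\pi)^d$. Let
$W=W((1-\gamma)L,\rho^\circ/n)$, so that $n$ is of order $W^{2\beta+d}$. Let
$e_k$ run over the basis functions of all the cubes whose frequencies satisfy
$\gamma W\le|\omega_k|<W$, extended by zero. We write $l$ for the index of the
cube of $e_k$. Define
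\[
f_\theta=\sum_k\theta_k\chi_le_k,\qquad
\tau_k^2=\frac{\sigma_l^2}{n}\Big(\frac{W^\beta}{|\omega_k|^\beta}-1\Big)=O(1/n),
\]
with independent $\theta_k\sim\mathcal N(0,\tau_k^2)$.

Fix an integer $r\ge\beta$. Leibniz's rule and the H\"older inequality
$[u]_\beta\le\|u\|^{1-\beta/r}[u]_r^{\beta/r}$ give, uniformly in $k$,
\[
[\chi_le_k]_\beta\le(1+o(1))|\omega_k|^\beta,\qquad
[f_\theta]_\beta\le CW^\beta\Big(\sum_k\theta_k^2\Big)^{1/2}.
\]
By Riemann sums and (\ref{W}), the first bound gives
$\E[f_\theta]_\beta^2\le(1+o(1))(1-\gamma)^2L^2$. By the second,
$[f_\theta]_\beta$ is a Lipschitz function of the variables $\theta_k/\tau_k$,
with constant $O(W^{-d/2})$. Gaussian concentration shows that
$[f_\theta]_\beta\le(1-\gamma/2)L$ except with probability $O(e^{-cW^d})$.

On each cube, $u=\sum\theta_ke_k$ is a trigonometric polynomial of degree $O(W)$
whose values have variance $O(W^d/n)=O(W^{-2\beta})$. Nikol'skii's inequality
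$\|u\|_\infty^s\le C_sW^d\int_{Q_l}|u|^s$ gives
$\E\|f_\theta\|_\infty^s=O(W^{d-\beta s})$ for every $s\ge2$. Hence, for any
fixed $\delta'>0$, the event
\[
\mathcal T=\{[f_\theta]_\beta\le(1-\gamma/2)L,\ \|f_\theta\|_\infty\le\delta'\}
\]
fails with probability $O(n^{-2})$. Also $m_\theta=\int f_\theta$ satisfies
$\E m_\theta^2=O(1/n)$, by Bessel's inequality for the functions $\chi_l$.

\textit{Step 2: the models.} Choose a smooth function $\psi$ with
$|\psi|\le\gamma$, $|\psi'|\le1$, and $\psi(z)=z$ for $|z|\le\gamma/2$. Let
$\ov p_\theta$ be the density proportional to
$\ov p^\circ(1+\psi(f_\theta/p^\circ))$, where the ratio is $0$ off the cubes.
For small $\gamma$ we have $|\ov p_\theta-\ov p^\circ|\le\delta\ov p^\circ$.

Since $p^\circ$ is bounded below on the cubes, we can take $\delta'$ so small
that the following holds on $\mathcal T$. The filtering density is
$p_\theta=(p^\circ+f_\theta)/(1+m_\theta)$, and
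\[
[p_\theta-p^\circ]_\beta\le\frac{[f_\theta]_\beta+|m_\theta|[p^\circ]_\beta}{1-|m_\theta|}\le L,
\qquad \|p_\theta-p^\circ-f_\theta\|\le C|m_\theta| .
\]
In particular the problem belongs to $\mathcal M_\delta$. We may assume that
$\|\tilde p\|\le C$, after projecting onto a ball that contains all the
filtering densities of $\mathcal M_\delta$. Averaging over the prior and the
sample, we get
\begin{equation}\label{bayes}
\big(\E\|\tilde p-p^\circ-f_\theta\|^2\big)^{1/2}\le
\sup_{\mathcal M_\delta}\MISE(\tilde p)^{1/2}+O(n^{-1/2}).
\end{equation}

\textit{Step 3: the Bayes risk.} The score of one particle for $\theta_k$ is the
centred version of $\psi'\chi_le_k/(p^\circ(1+\psi))$. For every $\theta$, its
Fisher information is therefore at most
\[
I_k:=\frac{1}{(1-\gamma)^2}\int e_k^2\,\frac{\ov p^\circ}{(p^\circ)^2}
\le\frac1{(1-\gamma)^2\sigma_l^2}.
\]
The derivative of $\ip{f_\theta}{e_k}$ in $\theta_k$ is
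$\int\chi_le_k^2\ge1-2\gamma$, because $e_k^2\le2/|Q_l|$. We apply the van Trees
inequality \cite{GL} in the variable $\theta_k$. It bounds the Bayes risk from
below by the square of this derivative divided by the sum of the sample and
prior informations. Thus
\[
\E\ip{\tilde p-p^\circ-f_\theta}{e_k}^2\ge\frac{(1-2\gamma)^2}{nI_k+\tau_k^{-2}}
\ge(1-2\gamma)^4\,\frac{\sigma_l^2}{n}\Big(1-\frac{|\omega_k|^\beta}{W^\beta}\Big).
\]
The $e_k$ are orthonormal. Summing over $k$ gives
\[
\E\|\tilde p-p^\circ-f_\theta\|^2\ge(1+o(1))(1-2\gamma)^4\,\frac{\rho'}{n}\,a_dW^d
\Big(\frac\beta{\beta+d}-\gamma^d\Big).
\]
Combine this with (\ref{rW}) and (\ref{bayes}), and let $\gamma\to0$.
\end{pf}

On $\mathcal M_\delta$ we have $\rho_t\le\rho^\circ(1+\delta)/(1-\delta)^2$. So
Corollary~\ref{sharp}(ii) and Theorem~\ref{low1} agree as $\delta\to0$, for
every likelihood and every centre $p^\circ$. Dilating $g_t$ and $\ov p^\circ$
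together preserves $\rho^\circ$ and makes $[p^\circ]_\beta$ arbitrarily small.
Hence the constant is also exact for the class $[p_t]_\beta\le L$ of \cite{C14}.

\subsection{The contribution of the past}
Let $\varphi_0$ be a smooth density with compact support, and let $\varphi_1$ be
a translate of it with disjoint support.

\begin{theorem}\label{low2}
For $1\le t\le n$ there are two filtering problems, differing only in $p_0$,
with the following properties. In both, $\Gamma_t=1$,
$b_t=\|\varphi_0\|_\infty$ and $[p_t]_\beta\le[\varphi_0]_\beta$, and
\textnormal{(\ref{H})} holds with $\Delta^2=t/n$. Every estimate based on the
particles of time $t$ has
\[
\MISE\ge c\,\|\varphi_0\|^2\Delta^2
\]
in one of the two problems, where $c>0$ is an absolute constant.
\end{theorem}

\begin{pf}
Let $p^\theta=(1-\theta)\varphi_0+\theta\varphi_1$. Take a continuous function
$\chi:\R^d\to[0,1]$ that equals $0$ on the support of $\varphi_0$ and $1$ on
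that of $\varphi_1$. Let $k_s(\cdot|x')=p^{\chi(x')}$ and $h_s=0$ for all $s$,
and let $p_0=p^\theta$. The likelihoods are constant, so $p_t=p^\theta$. The
error $\nu\varphi-\pi_{t-1}\varphi$ is a sum of $t-1$ martingale differences,
each of variance at most $\|\varphi\|_\infty^2/n$. This proves (\ref{H}) with
$\Delta^2=t/n$.

Let $M_s$ count the moved particles of time $s$ that lie in the support of
$\varphi_1$. This is a Wright--Fisher chain:
$M_1\sim\mathrm{Bin}(n,\theta)$, and $M_{s+1}\sim\mathrm{Bin}(n,M_s/n)$ given
$M_s$. Given $M_t$, the law of the particles of time $t$ does not depend on
$\theta$.

Take $\theta_\pm=1/2\pm\delta$ with $\delta=\Delta/108$, and let $P_\pm$ be the
corresponding laws. The function $D_s(j)=P_+(M_s=j)-P_-(M_s=j)$ is odd under
$j\mapsto n-j$. It is nonnegative for $j\ge n/2$. This is clear for $s=1$, and
it follows inductively from
\[
D_{s+1}(j)=\sum_{i>n/2}D_s(i)\big\{\mathrm{Bin}(n,i/n)(j)-\mathrm{Bin}(n,1-i/n)(j)\big\}.
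\]
Hence $\sum_j\min\{P_+(M_t=j),P_-(M_t=j)\}\ge P_-(\zeta\ge\delta)$, where
$\zeta=M_t/n-\theta_-$.

Under $P_-$ the variable $\zeta$ is centred, and
\[
\E\zeta^2=\theta_-(1-\theta_-)\big(1-(1-1/n)^t\big)\in[\Delta^2/9,\ \Delta^2/4].
\]
Hoeffding's lemma, applied at each step, gives
$\E e^{z\zeta}\le e^{z^2\Delta^2/8}$. Thus
$P_-(|\zeta|>x)\le2e^{-2x^2/\Delta^2}$ and $\E\zeta^4\le\Delta^4$. By H\"older's
inequality,
\[
\E\zeta_+=\tfrac12\E|\zeta|\ge\tfrac12(\E\zeta^2)^{3/2}(\E\zeta^4)^{-1/2}\ge2\delta .
\]
On the other hand,
$\E\zeta_+\le\delta+(\E\zeta^2\,P_-(\zeta\ge\delta))^{1/2}$. Therefore
$P_-(\zeta\ge\delta)\ge54^{-2}$.

For any function $q$ we have
\[
\|q-p^{\theta_+}\|^2+\|q-p^{\theta_-}\|^2\ge\tfrac12\|p^{\theta_+}-p^{\theta_-}\|^2
=4\delta^2\|\varphi_0\|^2 .
\]
So the larger of the two risks is at least $2\cdot54^{-2}\delta^2\|\varphi_0\|^2$.
\end{pf}

Theorems~\ref{low1} and~\ref{low2} show that both terms in
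Corollary~\ref{sharp}(i) are needed, throughout the range
$1/n\le\Delta^2\le1$.

\section{Sobolev character of filtering densities}\label{S6}
To verify the Sobolev assumption, Theorem~8 of \cite{C14} imposes the condition
\begin{equation}\label{Kb}
|\F[k_t(\cdot|x')]|\le K_b\ \text{ for all }x',\qquad
(2\pi)^{-d}\int|\omega|^{2\beta}K_b(\omega)^2d\omega\le L^2 .
\end{equation}
It concludes that $[p_t]_\beta\le\Gamma_tL$. The first half of its proof shows
correctly that $|\F\ov p_t|\le K_b$. The second half uses the pointwise
inequality $|\F p_t|\le\Gamma_t|\F\ov p_t|$, which does not hold in general.
Multiplication by a bounded likelihood can destroy smoothness, as
Section~\ref{S7} shows.

The intended rate is nevertheless attained by $\check p_t$, whatever the
smoothness of the likelihood.

\begin{corollary}\label{pred}
Fix $t$.
\begin{enumerate}
\item[\textnormal{(i)}] Under \textnormal{(\ref{Kb})}, with $\eps=1/\log n$ and
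$R=\log n$,
\[
\MISE(\check p_t)\le(1+o(1))\,\Gamma_t^2\,r_\beta(L,1/n).
\]
\item[\textnormal{(ii)}] Suppose that $k_t(\cdot|x')$ is normal, with a mean
depending on $x'$ and a fixed nonsingular covariance matrix. With $\eps=1/4$ and
a fixed $R\ge\|p_t\|$,
\[
\MISE(\check p_t)=O\big(n^{-1}(\log n)^{\max\{1,d/2\}}\big).
\]
\end{enumerate}
\end{corollary}

\begin{pf}
We use the second entry of the minimum in (\ref{maineq}). In (i), averaging
(\ref{Kb}) over $\pi_{t-1}$ gives $[\ov p_t]_\beta\le L$, and Lemma~\ref{Pin}
applies. In (ii), $|\F\ov p_t|^2\le e^{-a|\omega|^2}$ for some $a>0$. Let
$\lambda$ in (\ref{oracle}) be the indicator of $\{a|\omega|^2\le2\log n\}$.
Outside this ball $|\F\ov p_t|^2\le n^{-1}e^{-a|\omega|^2/2}$. Hence
$\Or(\ov p_t,1/n)=O(n^{-1}(\log n)^{d/2})$.
\end{pf}

\section{Example}\label{S7}
Let $d=1$. Let the signal be a Gaussian random walk with a Gaussian initial
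state, and let $Y_t=X_t+V_t$ with Laplace noise. Then
$g_t(x)=\frac12e^{-|y_t-x|}$ is bounded, continuous and positive, and (\ref{Kb})
holds for every $\beta$.

\begin{proposition}\label{ex}
Fix $t\ge1$ in this model. Then $[p_t]_2=\infty$. There is $c>0$ such that, for
all large $n$, every nonrandom kernel $K\in L_1(\R)\cap L_2(\R)$ and every
nonrandom $h>0$,
\[
\MISE(\hat p^n_t)\ge c\,n^{-3/4}.
\]
In contrast, $\MISE(\check p_t)=O(n^{-1}\log n)$ for $\eps=1/4$ and a fixed
$R\ge\|p_t\|$.
\end{proposition}

\begin{pf}
The last claim is Corollary~\ref{pred}(ii). The density $\ov p_t$ is a mixture
of normal densities of a fixed variance, so it is positive and has integrable
derivatives. Hence, as a distribution, $p_t''$ is an integrable function minus
$2p_t(y_t)\delta_{y_t}$. By the Riemann--Lebesgue lemma, $\phi=\F p_t$ satisfies
\[
\omega^2|\phi(\omega)|\to2p_t(y_t)>0\qquad(|\omega|\to\infty).
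\]
This gives $[p_t]_2=\infty$.

Fix $\omega\in[n^{1/4},2n^{1/4}]$, so that $|\phi(\omega)|$ is of exact order
$n^{-1/2}$. Let $\psi$ and $\hat\psi$ be the characteristic functions of
$\pi^n_t$ and $\hat\pi^n_t$ at $\omega$. Put $\kappa=\F K(h\omega)$ and
$e^2=\E|\kappa\psi-\phi(\omega)|^2$. Theorem~\ref{known}, applied to the real
and imaginary parts, gives $\E|\psi-\phi(\omega)|^2\le2c_t^2/n$, and likewise
for $\hat\psi$. For large $n$, the variance of the final resampling therefore
yields
\[
e^2\ge|\kappa|^2(1-\E|\hat\psi|^2)/n\ge|\kappa|^2/(2n).
\]
If $|\kappa|\ge1/2$, then $e^2\ge1/(8n)$. Otherwise
\[
\tfrac12|\phi(\omega)|\le|1-\kappa|\,|\phi(\omega)|\le e+|\kappa|c_t\sqrt{2/n}\le(1+2c_t)\,e .
\]
In both cases $e^2\ge c'/n$, with $c'>0$ independent of $K$, $h$, $\omega$ and
$n$. Integration over $\omega$ and Plancherel's formula give the lower bound.
\end{pf}

\section{Conclusion}\label{S8}
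The error of density estimation from particles splits into two parts. One is a
smoothing error, determined by the current density and the current weights. Its
exact minimax value is $r_\beta(L,\rho_t/n)$, and it can be attained without
knowing $\beta$ or $L$. The other is inherited from the earlier steps and has
the parametric order $c_{t-1}^2/n$. Smoothing before weighting gives a faster
rate when the likelihood is rough, and a single estimate achieves the better of
the two bounds.

We have not given a new bound on $c_t$ itself. Any such bound can be inserted
into Theorem~\ref{main}. The exact constant for partial derivatives remains
open, as does the case of transitions without a bounded density, where
Lemma~\ref{Gro} is not available.

\begin{thebibliography}{99}

\bibitem{CT} L.~Cavalier and A.~B.~Tsybakov, Penalized blockwise Stein's method,
monotone oracles and sharp adaptive estimation, \textit{Math. Methods Statist.}
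10 (2001), 247--282.

\bibitem{C14} D.~Coufal, Kernel density estimates in particle filter,
arXiv:1402.3466, 2014.

\bibitem{C16} D.~Coufal, On convergence of kernel density estimates in particle
filtering, \textit{Kybernetika} 52 (2016), 735--756.

\bibitem{C19} D.~Coufal, Convergence rates of kernel density estimates in
particle filtering, \textit{Statist. Probab. Lett.} 153 (2019), 164--170.

\bibitem{CM} D.~Crisan and J.~M\'{\i}guez, Particle-kernel estimation of the
filter density in state-space models, \textit{Bernoulli} 20 (2014), 1879--1929.

\bibitem{DMG} P.~Del Moral and M.~Gerber, A perturbation theory for Feynman--Kac
models and their particle interpretations, arXiv:2610.21587, 2026.

\bibitem{DMGJ} P.~Del Moral, M.~Gerber and A.~Jasra, A Lyapunov approach to
uniform-in-time estimates for Feynman--Kac particle models, arXiv:2612.36283,
2026.

\bibitem{DG} P.~Del Moral and A.~Guionnet, On the stability of interacting
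processes with applications to filtering and genetic algorithms, \textit{Ann.
Inst. H. Poincar\'e Probab. Statist.} 37 (2001), 155--194.

\bibitem{Efr} S.~Efromovich, Density estimation for biased data, \textit{Ann.
Statist.} 32 (2004), 1137--1161.

\bibitem{GL} R.~D.~Gill and B.~Y.~Levit, Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound, \textit{Bernoulli} 1 (1995), 59--79.

\bibitem{Golubev} G.~K.~Golubev, Nonparametric estimation of smooth probability
densities in $L_2$, \textit{Probl. Inf. Transm.} 28 (1992), 44--54.

\bibitem{Kunsch} H.~R.~K\"unsch, Recursive Monte Carlo filters: algorithms and
theoretical analysis, \textit{Ann. Statist.} 33 (2005), 1983--2021.

\bibitem{Musso} C.~Musso, N.~Oudjane and F.~Le Gland, Improving regularised
particle filters, in \textit{Sequential Monte Carlo Methods in Practice},
Springer, 2001, 247--271.

\bibitem{Pinsker} M.~S.~Pinsker, Optimal filtering of square-integrable signals
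in Gaussian noise, \textit{Probl. Inf. Transm.} 16 (1980), 120--133.

\bibitem{Pisier} G.~Pisier, Grothendieck's theorem, past and present,
\textit{Bull. Amer. Math. Soc.} 49 (2012), 237--323.

\bibitem{Rig} P.~Rigollet, Adaptive density estimation using the blockwise Stein
method, \textit{Bernoulli} 12 (2006), 351--370.

\bibitem{RT} P.~Rigollet and A.~B.~Tsybakov, Linear and convex aggregation of
density estimators, \textit{Math. Methods Statist.} 16 (2007), 260--280.

\bibitem{Tsy} A.~B.~Tsybakov, \textit{Introduction to Nonparametric Estimation},
Springer, 2009.

\end{thebibliography}

\end{document}
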